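# Total Conditioning without Gaussianity or Sparsity: Optimal Rates for Well-Conditioned Data of Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a partial correlation given all other variables can be estimated from $N$ samples of $n\le N^2$ centred variables. We assume only that the covariance eigenvalues lie in a known, fixed positive interval and that every linear combination of the variables has kurtosis at most $K$. If $c=Kn/(3N)$ stays away from 1, the minimax error is of order $N^{-1/2}$ for $c<1$ and $n^{-\omega/2}$ for $c>1$, where $\omega<1$ is an explicit ratio of elliptic integrals. For a fixed condition number, a randomized polynomial-time algorithm attains these rates.

## 1 Introduction

Causal discovery with continuous variables relies largely on tests for zero partial correlation. The Total Conditioning (TC) algorithm of Pellet and Elisseeff [1] obtains the moral graph of a Gaussian linear model from one matrix inversion. Its authors left open how to proceed when the variables outnumber the samples, and proposed to look beyond linear models.

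The two difficulties reinforce each other. When $n>N$, the sample covariance has no inverse. When regressions are not linear, its inverse can be biased even for $n<N$. In this paper we treat both at once, without assuming sparsity. For well-conditioned data of kurtosis at most $K$, we show that the worst-case error has the same order as for Gaussian data with $3N/K$ samples, provided that $n\le N^2$ and that this sample size is not close to $n$. Beyond this loss of samples, heavy tails and arbitrary dependence cost only a constant factor.

Section 2 states the problem and reviews earlier work. Section 3 describes the algorithm, and section 4 gives its guarantees. Section 5 concludes. All proofs are in appendix A.

## 2 Background & Problem Statement

We observe independent copies $X^{(1)},\dots,X^{(N)}$ of a centred vector $X\in\mathbb R^n$ with covariance $\Sigma$. Write $\Theta=\Sigma^{-1}$ and $Z=\Sigma^{-1/2}X$. The partial correlation of $X_a$ and $X_b$ given the rest is
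$$\rho_{ab}=-\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}.$$
In a linear recursive structural equation model (SEM) with uncorrelated disturbances, it vanishes unless $a$ and $b$ are adjacent in the moral graph [1, 2]. For any other distribution it is still the correlation of the two least-squares residuals.

**Definition 1.** Let $\kappa>1$, $K\ge3$ and $1\le L\le K/3$. The class $\mathcal P(\kappa,K,L)$ consists of the centred laws such that

- (A) $\kappa^{-1}I\preceq\Sigma\preceq I$;
- (B) $\mathbb E(u^\top Z)^4\le K$ for every unit vector $u$;
- (C) $\mathbb E(Z^\top MZ)^2\le(Ln+K)\|M\|_F^2$ for every real matrix $M$.

Any known positive eigenvalue interval reduces to (A) by rescaling. For $L=K/3$, condition (C) follows from (B) and is no restriction. Linear SEMs with independent disturbances of kurtosis at most $K$ satisfy (B), and also (C) with $L=1$ (Lemma 1). We ask for the minimax error in estimating $\rho_{12}$ over this class. Throughout,
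$$c=Ln/N,\qquad r=1-1/\kappa .$$

*Related Work.* High-dimensional guarantees for the PC algorithm [3] and for partial correlations or regression coefficients [4, 5] usually assume some form of sparsity. Other methods need an alignment condition [6] or, when $n>N$, a known or estimable design covariance [7, 8]. Verzelen and Gassiat [9] show that explained variance cannot be estimated consistently with unknown covariance when $n\ge N^{1+\delta}$.

The closest work is that of Kong and Valiant [10]. They estimate a residual variance by approximating the inverse with a polynomial and estimating each power without bias, and we follow this plan. For unknown covariance they assume independent design components and a linear response with independent noise. Their bound loses a factor $k^{O(k)}$ at degree $k$, so for fixed $n/N$ it decays more slowly than any power of $N$. They leave the model-free case with unknown covariance open, and doubt that it holds in full generality.

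More recently, Lu [11] studies linear functionals in the linear model with unknown design covariance and $n\asymp N$, and [12] rules out the parametric rate for a related quadratic functional. Without a linear model, bias-corrected least squares has error $N^{-1/2}$ for $n=o(N^{2/3})$ [13]. Higher-order influence functions [14, 15] reach dimensions a logarithmic factor below $N$ under boundedness assumptions.

We claim no novelty for the Gaussian case by itself. Our contribution is the sharp rate and threshold under a fourth-moment condition alone, and the main new tool is Lemma 3. The lower bound uses low-rank mixtures in the spirit of [9]. The exponent $\omega$ is a harmonic measure, as is usual in noisy analytic continuation [16].

## 3 Total Conditioning without Matrix Inversion

Put $A=I-\Sigma$. Its spectrum lies in $[0,r]$, and $\Theta=(I-A)^{-1}$. Let $D=\lceil2\kappa\log N\rceil$ and $(N)_k=N(N-1)\cdots(N-k+1)$.

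1. For $0\le k\le D$, estimate $A^k$ without bias by
$$U_k=\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^k\bigl(I-X^{(i_l)}X^{(i_l)\top}\bigr).$$
2. Form $\hat\Theta=\sum_{k=0}^Dp_kU_k$, with the coefficients defined below.
3. Return $\hat\rho_{ab}=-\hat\Theta_{ab}\big/\sqrt{\max(\hat\Theta_{aa},1)\max(\hat\Theta_{bb},1)}$.

**Definition 2.** For $c<1$, set $p_k=1$. For $c>1$, let
$$Q(x)=x(x-r)(c-rx),\qquad \gamma=\frac{\pi}{\int_0^r|Q|^{-1/2}},\qquad \Phi(x)=\gamma\int_r^xQ^{-1/2}.$$
On the closed upper half-plane, take the branch that is positive on $(r,c/r)$. Put $g=\Phi(1)$, $h=\Phi(\sqrt c)$ and
$$\omega=\frac gh=\frac{\int_r^1Q^{-1/2}}{\int_r^{\sqrt c}Q^{-1/2}}\in(0,1).$$
With $m=\lfloor\log n/(2h)\rfloor$, the $p_k$ are the Taylor coefficients at 0 of
$$P(x)=\frac{1}{1-x}\left(1-\frac{\cosh m\Phi(x)}{\cosh mg}\right).$$

Lemma 4 shows that $P$ is holomorphic near 0. The sums $U_k$ are too long to evaluate directly, so we average over random groupings, as in colour coding [17].

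**Algorithm 1.** Estimation of the precision matrix

> **Input:** the data, the coefficients $p_k$, and a number $R$ of repetitions
>
> 1. Draw uniformly $D$ disjoint groups of $\lfloor N/D\rfloor$ samples.
> 2. Let $A_i$ be $I$ minus the average of $XX^\top$ over group $i$.
> 3. Set $E_\emptyset=I$, and $E_J=\sum_{i\in J}E_{J\setminus\{i\}}A_i$ for nonempty $J\subseteq\{1,\dots,D\}$.
> 4. Compute $\sum_Jp_{|J|}E_J/(D)_{|J|}$.
>
> **Output:** the average $\tilde\Theta$ of $R$ independent runs of steps 1–4

*Complexity Analysis.* The coefficients do not depend on the data. One run takes at most $D2^D$ matrix products, and $R=\lceil(2e)^D\rceil$ runs preserve the order of the error (Lemma 6). For $n\le N^2$, this is $N^{O(\kappa)}$ arithmetic operations.

*Significance Tests.* We declare a partial correlation nonzero when its estimate exceeds a threshold $\lambda$ in absolute value. For a smaller conditioning set, we apply the estimator, with the same coefficients, to the relevant subvector. Theorem 2 gives $\lambda$.

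## 4 Theoretical Results

Define
$$\psi=\begin{cases}N^{-1/2}&\text{if }c<1,\\ n^{-\omega/2}&\text{if }c>1.\end{cases}$$

**Theorem 1.** Fix $\kappa,K,L$ and $\varepsilon\in(0,1)$. There are constants $C$ and $N_0$ such that, whenever $N\ge N_0$, $2\le n\le N^2$ and $|c-1|\ge\varepsilon$,
$$\psi/C\ \le\ \inf_{\hat\rho}\ \sup_{\mathcal P(\kappa,K,L)}\bigl(\mathbb E(\hat\rho-\rho_{12})^2\bigr)^{1/2}\ \le\ C\psi .$$
The estimator of section 3 attains the upper bound, also when computed by Algorithm 1. For every test of $\rho_{12}=0$ against $|\rho_{12}|\ge\psi/C$, the two worst-case error probabilities sum to at least $1/2$.

**Corollary 1.** Theorem 1 holds

1. with $c=Kn/(3N)$, for the class of all centred laws satisfying (A) and (B);
2. with $c=n/N$, for the class of linear recursive SEMs satisfying (A) whose disturbances are independent and have kurtosis at most $K$.

**Theorem 2.** In the setting of Theorem 1, fix $b$ and consider a nonrandom family of at most $N^b$ partial correlations, with arbitrary conditioning sets. With probability tending to 1 uniformly, all of them can be estimated within $\lambda$ in polynomial time, in each of these cases:

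1. $\lambda=\psi N^\eta$ for any fixed $\eta>0$, if for every $q$ the $q$-th moments of the unit projections $u^\top Z$ are bounded independently of $n$ and $N$;
2. $\lambda=N^{-\theta}$ for some $\theta=\theta(\kappa,\bar c,b)>0$, if $c\le\bar c$, with no further moment assumption.

Thresholding at $\lambda$ therefore implements Step 1 of TC. With probability tending to 1, it links every pair with $|\rho_{ab}|>2\lambda$ and no pair with $\rho_{ab}=0$. In a linear recursive SEM with uncorrelated disturbances, every reported link then belongs to the moral graph, however many weak arcs are present.

The same holds for a whole run of a deterministic constraint-based algorithm. Suppose that, given exact answers, it queries at most $N^b$ partial correlations, each either zero or larger than $2\lambda$ in absolute value. Applying Theorem 2 to those queries shows that the sample version returns the same graph with probability tending to 1.

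When $N$ is a large enough multiple of $n$, assumption (A) can be dropped.

**Theorem 3.** For each $K\ge3$ there is a constant $C$ with the following property. If $N\ge Cn$, some estimator satisfies $\mathbb E(\hat\rho-\rho_{12})^2\le C/N$ for every centred law with invertible covariance that satisfies (B).

We make no claim about the running time of this last estimator.

*Discussion.* Under (A) and (B), the threshold for the parametric rate is $N=Kn/3$. A least favourable law is Gaussian with probability $3/K$ and zero otherwise. Thus nothing permitted by (B) is worse, in order of magnitude, than discarding samples.

For example, $\kappa=2$ and $c=2$ give $\omega\approx0.78$. The resulting rate, about $N^{-0.39}$, applies to SEMs with independent disturbances at $n=2N$, and to arbitrary laws of kurtosis at most 6 at $n=N$. In general $\omega\asymp1/\log(2c)$ by Lemma 4. In the range $c\ge1+\varepsilon$, $n\le N^2$, consistent estimation is therefore possible exactly when $n=N^{1+o(1)}$.

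The results do not cover the window $c\to1$, and we do not show that the exponent in Theorem 2(2) is optimal. The algorithm needs $\kappa$ and $L$ as inputs. Outside the Gaussian model, a zero partial correlation need not mean conditional independence.

## 5 Conclusion

For well-conditioned data of bounded kurtosis, total conditioning needs neither Gaussianity, nor sparsity, nor an invertible sample covariance. Away from the threshold $c=1$, and for $n\le N^2$, we found its optimal error up to constants. Adapting to unknown $\kappa$ and $L$, and finding the sharp constant in the sample size of Theorem 3, are natural next questions.

## A Appendix: Proofs

Constants $C$ may change from line to line. They depend only on $\kappa,K,L,\varepsilon$ and, where present, on the moment order $q$ and its moment bound. We take $N$ large and write $\|\cdot\|_q$ for the $L^q$ norm.

**Lemma 1.**

1. (B) implies (C) with $L=K/3$.
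2. A linear recursive SEM with independent disturbances of kurtosis at most $K$ satisfies (B), and (C) with $L=1$.
3. Let $G\sim\mathcal N(0,\Sigma)$ with $\Sigma$ satisfying (A), and let $\xi$ be an independent Bernoulli variable of mean $1/L$. Then $\sqrt L\,\xi G$ has covariance $\Sigma$, and its law lies in $\mathcal P(\kappa,K,L)$.

*Proof.* It suffices to check (C) for symmetric $M$. Since $|Z^\top MZ|\le Z^\top|M|Z$, we may take $M\succeq0$.

(1) For an independent standard Gaussian vector $\zeta$,
$$3\,\mathbb E(Z^\top MZ)^2=\mathbb E(\zeta^\top M^{1/2}Z)^4\le K\,\mathbb E(\zeta^\top M\zeta)^2\le K(n+2)\|M\|_F^2 .$$

(2) Up to an orthogonal map, $Z$ has independent coordinates, with fourth moments $k_a\le K$. Then $\mathbb E(u^\top Z)^4=3+\sum_a(k_a-3)u_a^4\le K$, and
$$\mathbb E(Z^\top MZ)^2=(\operatorname{tr}M)^2+2\|M\|_F^2+\sum_a(k_a-3)M_{aa}^2\le(n+K)\|M\|_F^2.$$

(3) All fourth moments are $L$ times the Gaussian ones, and $3L\le K$. ∎

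In the next two lemmas, $q\ge2$ is even, $\mathbb EZZ^\top=I$, the dimension of $Z$ is at most $\nu$, and $\|u^\top Z\|_{2q}\le K_q$ for all unit $u$. For $q=2$, this moment condition is supplied by (B). Put $Y=ZZ^\top-I$.

**Lemma 2.** Let $2\le\mu\le q$. If all but $e$ of the $2\mu$ indices of $\mathbb EY^{\otimes\mu}$ are contracted with complex unit vectors, the resulting tensor has Euclidean norm at most $C\nu^{e/4}$.

*Proof.* Expand the tensor power, and write each factor $I$ as the second moment of a fresh copy of $Z$. This gives $2^\mu$ terms $\pm\mathbb E\bigotimes_lZ_lZ_l^\top$, where each $Z_l$ has the law of $Z$.

Let $(Z'_l)$ be an independent copy of the family $(Z_l)$. The squared norm of a contracted term is the expectation of a product of $2\mu$ factors. An index contracted with $x$ contributes $(x^\top Z_l)(\bar x^\top Z_l')$, whose $L^{2q}$ norm is at most $C$ by independence. A free index contributes $Z_l^\top Z_l'$, and
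$$\|Z_l^\top Z_l'\|_{2q}\le K_q\bigl\||Z|\bigr\|_{2q}\le K_q^2\sqrt\nu .$$
Hölder's inequality bounds the squared norm by $C\nu^{e/2}$. ∎

**Lemma 3.** Assume also that $\mathbb E(Z^\top MZ)^2\le(L\nu+K)\|M\|_F^2$ for all real $M$. Let $Y_1,\dots,Y_N$ be independent copies of $Y$. For complex unit vectors $u,v$ and a complex matrix $M$ of operator norm at most 1, put
$$H=\frac1{(N)_j}\sum_{i_1,\dots,i_j\text{ distinct}}u^\top Y_{i_1}MY_{i_2}M\cdots MY_{i_j}v .$$
There is $\delta=\delta(q)>0$ such that, if $\min(\nu,N)\ge C$ and $1\le j\le\min(\nu,N)^\delta$, then
$$\|H\|_q\le C\,\nu^{-1/2}(L\nu/N)^{j/2}.$$

*Proof.* **Expansion.** Write $|H|^q$ as a product of $q$ copies of $H$, half of them conjugated. Each copy has $j$ positions. A choice of sample indices partitions the $qj$ positions into *nodes*, the sets of positions that carry the same index. A node contains at most one position from each copy. Since $\mathbb EY=0$, we may discard partitions with a singleton.

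The expectation belonging to a partition is the value of a tensor network. A node of size $\mu$ carries $\mathbb EY^{\otimes\mu}$. Consecutive positions in a copy give an edge, which carries $M$ or $\bar M$. The two ends of each copy give *caps*, which carry unit vectors. There are $q(j-1)$ edges, $2q$ caps and no loops.

A node of size two has at most two edges to any given neighbour, one from each of its copies. Call a node *regular* if it has size two and is joined to no neighbour by exactly one edge. Let $B_2$ count the positions in irregular nodes of size two, and $B_3$ the positions in larger nodes. Put $B=B_2+B_3$.

**Bounding a network.** Order the nodes in any way. After contracting the caps, view each tensor as a linear map from its edges to earlier nodes into its edges to later nodes. Contracting the nodes one at a time shows that the modulus of the network is at most the product of the operator norms of these maps. This is a standard device; compare [18]. For a node with $e$ edges, the norm is at most

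- (a) $C\nu^{e/4}$ in all cases;
- (b) $C\nu^{(e-1)/4}$ if exactly one of its edges leads to an earlier node;
- (c) $L\nu+K+1$ if the node is regular and uncapped, with one earlier and one later neighbour.

Bounds (a) and (b) follow from Lemma 2. For (c), the tensor is $\mathbb EZ^{\otimes4}-I\otimes I$. Under any split of its indices into two pairs, the first term is the second-moment matrix of $ZZ^\top$, whose norm is at most $L\nu+K$. The two incoming edges come from different copies, so the second term is a permutation matrix.

**Choosing the order.** All degrees are at most $2q$. We can therefore greedily choose a set $\mathcal I$ of irregular nodes of size two, at mutual distance at least three, with
$$|\mathcal I|\ge\frac{B_2/2}{5+8q}\ge\frac{B_2}{21q}.$$
For each $z\in\mathcal I$, choose a neighbour $z'$ joined to it by exactly one edge. Begin the order with the pairs $z',z$. By the distance condition, (b) applies to every $z\in\mathcal I$.

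Next list all remaining nodes that are irregular or capped. At most $B+2q$ nodes have now been listed. Every other node has two neighbours and a double edge to each. These nodes form chains that run along two copies and are attached to listed nodes at both ends. There are at most $C(B+1)$ chains. List each chain from one end to the other. Then (c) applies to all of its nodes except the last.

Thus (c) applies to all but $C(B+1)$ nodes, and there are at most $qj/2$ nodes in total. The numbers $e$ sum to $2q(j-1)$, and $(1+(K+1)/\nu)^{qj/2}\le C$. The modulus of the network is therefore at most
$$C^{B+1}L^{qj/2}\,\nu^{q(j-1)/2}\,\nu^{-B_2/(84q)}.$$

**Counting.** A partition arises from at most $N^{qj/2-B_3/6}$ choices of indices, because a node of size $\mu\ge3$ has $1\le\mu/2-\mu/6$.

For given $B$, there are at most $(qj)^{2B}$ ways to choose and partition the irregular positions. The regular positions form $s\le B+q$ maximal runs within the copies. If two consecutive positions are regular, their partners are consecutive, since the edge between them is doubled. Hence whole runs are matched with whole runs, in one of two directions. This can be done in at most
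$$(s-1)!!\,2^{s/2}\le(B+q)^{(B+q)/2}\le C^{B+1}j^B$$
ways. Finally, $(N)_j\ge N^j/2$. Altogether,
$$\mathbb E|H|^q\le C\nu^{-q/2}(L\nu/N)^{qj/2}\sum_{B\ge0}\Bigl(Cj^3\min(\nu,N)^{-1/(84q)}\Bigr)^B .$$
With $\delta=1/(300q)$ and $\min(\nu,N)$ large, the sum is at most 2. ∎

**Lemma 4.** Let $c\ge1+\varepsilon$.

1. $\cosh\Phi$ extends holomorphically to $\mathbb C\setminus[c/r,\infty)$ and is real on the real part of this domain.
2. $\Phi$ maps $[0,r]$ onto the segment from $i\pi$ to 0. Elsewhere $\operatorname{Re}\Phi>0$, with $\operatorname{Re}\Phi=h$ on $|x|=\sqrt c$ and $\operatorname{Re}\Phi\ge h$ outside this circle. (We extend $\operatorname{Re}\Phi$ to the lower half-plane by symmetry.)
3. $1/C\le g\le C$ and $\frac12\log c\le h-g\le C\log c$.
4. $|\Phi'(x)|\le C/|x|$ for $1\le|x|\le\sqrt c$. On $(0,r)$, both $|\sinh\Phi(x)|$ and $1/|\Phi'(x)|$ are at most $C\sqrt{x(r-x)}$.

*Proof.* By the Schwarz–Christoffel formula, $\Phi$ maps the upper half-plane conformally onto a rectangle. It sends $r,0,\infty,c/r$ to the corners $0,\ i\pi,\ w+i\pi,\ w$, for some $w>0$.

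The involution $x\mapsto c/\bar x$ exchanges $r$ with $c/r$ and $0$ with $\infty$. It therefore corresponds to reflection in the vertical midline of the rectangle. This gives $w=2h$ and (2). The function $\cosh\Phi$ is continuous and real on $(-\infty,c/r)$, so Schwarz reflection gives (1).

Since $\int_0^r(x(r-x))^{-1/2}dx=\pi$, we have $\sqrt{c-r^2}\le\gamma\le\sqrt c$. In
$$|\Phi'(x)|=\frac{\gamma}{|c-rx|^{1/2}}\cdot\frac1{|x(x-r)|^{1/2}},$$
the first factor lies between $1/C$ and $C$ for $|x|\le\sqrt c$, and is at least 1 on $[r,\sqrt c]$. This gives the derivative bounds in (4), and integration gives (3). On $(0,r)$, integration also bounds $|\sinh\Phi|\le\min(|\Phi|,\pi-|\Phi|)$ as claimed. ∎

**Lemma 5.** In the setting of Theorem 1, $\|u^\top(\hat\Theta-\Theta)v\|_2\le C\psi$ for all real unit vectors $u,v$. If the unit projections of $Z$ have bounded moments of order $2q$, with $q$ even, the $L^q$ norm is at most $C\psi\sqrt{\log N}$. Both statements remain true if $n$ is only a real upper bound on the dimension.

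*Proof.* Substitute $I-X^{(i)}X^{(i)\top}=A-\Sigma^{1/2}Y_i\Sigma^{1/2}$ and expand:
$$U_k=A^k+\sum_{j=1}^kH_{kj},$$
where $H_{kj}$ collects the terms with $j$ factors $Y_i$. Terms with different $j$ are uncorrelated.

Put $N_y=\Sigma^{1/2}(yI-A)^{-1}$ and $M_y=\Sigma(yI-A)^{-1}$. Expanding the resolvents in powers of $1/y$ shows that, for $r<\tau\le1$,
$$H_{kj}=\frac{(-1)^j}{2\pi i}\oint_{|y|=\tau}\frac{y^k}{(N)_j}\sum_{\text{distinct}}N_yY_{i_1}M_y\cdots M_yY_{i_j}N_y\,dy .$$
On this circle, $\|N_y\|\le1/(\tau-r)$ and $\|M_y\|\le\beta:=(1-r)/(\tau-r)$. For fixed $\tau$, Minkowski's inequality and Lemma 3 give
$$\|u^\top H_{kj}v\|_q\le C\tau^k\beta^j\nu^{-1/2}(L\nu/N)^{j/2}.\tag{1}$$
This is valid for any $\nu\ge n$ with $\nu\ge N/C$, because $j\le D=O(\log N)$.

*Case $c\le1-\varepsilon$.* Take $\nu=(1-\varepsilon)N/L$, and take $\tau<1$ with $\beta^2(1-\varepsilon)<1$. Summing (1) over $k$ and $j$ gives $CN^{-1/2}$. The bias is at most $\kappa r^{D}\le\kappa N^{-2}$.

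*Case $c\ge1+\varepsilon$.* Our choice of $m$ gives $e^{mh}\le\sqrt n$ and $e^{-mg}\le C\psi$. By Lemma 4, $P$ is holomorphic on $|x|<c/r$, and $|P|\le Ce^{m(h-g)}$ on $|x|=\sqrt c$. Parseval's identity gives
$$\sum_kc^kp_k^2\le Cn\psi^2.\tag{2}$$

On $[0,r]$ we have $|\cosh m\Phi|\le1$, so $|P(x)-1/(1-x)|\le C\psi$. By (2), $|p_k|\le CN$. Truncation at degree $D$ therefore changes $P$ on $[0,r]$ by at most $CNr^D\le C/N\le C\psi$. So the bias is at most $C\psi$.

Now take $\nu=n$ and $\tau=\beta=1$ in (1). The part of $u^\top\hat\Theta v$ with $j$ factors $Y_i$ has $L^q$ norm at most $Cn^{-1/2}\alpha_j$, where
$$\alpha_j=\sum_{k\ge j}c^{-(k-j)/2}\,c^{k/2}|p_k| .$$
Young's convolution inequality and (2) give $\sum_j\alpha_j^2\le Cn\psi^2$. For $q=2$, conclude by orthogonality. For general $q$, use the triangle inequality and $\sum_{j\le D}\alpha_j\le\sqrt D\,(\sum_j\alpha_j^2)^{1/2}$. ∎

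**Lemma 6.** $\mathbb E(\tilde\Theta_{ab}-\hat\Theta_{ab})^2\le(2e)^DR^{-1}\operatorname{Var}\hat\Theta_{ab}$.

*Proof.* The entry $\hat\Theta_{ab}$ is a U-statistic whose symmetric kernel is the same estimator computed on $D$ samples, with the same coefficients. By multilinearity, one run of Algorithm 1 averages this kernel over all choices of one sample per group. Its conditional mean given the data is thus $\hat\Theta_{ab}$.

Let $\sigma_j^2$ be the variance of the $j$-th canonical kernel in the Hoeffding decomposition [19]. The variances of one run and of $\hat\Theta_{ab}$ are, respectively,
$$\sum_{j=1}^D\binom Dj\lfloor N/D\rfloor^{-j}\sigma_j^2\qquad\text{and}\qquad\sum_{j=1}^D\binom Dj^2\binom Nj^{-1}\sigma_j^2 .$$
The ratio of the $j$-th coefficients is at most $(2D)^j/(D)_j\le(2e)^D$. The runs are conditionally independent, which gives the factor $1/R$. ∎

We turn to the lower bound. In the next two lemmas, $c\ge1+\varepsilon$ and $n\le N^2$, and $m$ is chosen afresh.

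**Lemma 7.** There are $m=O(\log N)$, points $x_1,\dots,x_{m-1}\in(0,r)$ and real weights $w_l$ such that $f(x)=\sum_lw_l/(x-x_l)$ satisfies:

1. $|w_l|\le Cx_l(r-x_l)/m$ and $r-x_l\ge1/(Cm^2)$;
2. $\Delta:=f(1)+f(c)$ lies between $\psi/C$ and $C\psi$;
3. $|f(x)|\le Cn^{-1/2}$ for $|x|\ge(1-N^{-1/10})\sqrt c$.

*Proof.* Take $m=\lceil\log n/(2h)\rceil+m_0$, where $m_0\ge2$ is a large constant. Put $F=\sinh\Phi/\sinh m\Phi$. This is the reciprocal of a polynomial in $\cosh\Phi$, so it is meromorphic on $|x|<c/r$.

Its poles are simple and lie at the points $x_l$ with $\Phi(x_l)=i\pi l/m$. Let $w_l$ be the residues. Then $|w_l|=\sin(\pi l/m)/(m|\Phi'(x_l)|)$, and Lemma 4(4) gives (1).

By Lemma 4(2), $|F|\le Ce^{-(m-1)h}$ for $\sqrt c\le|x|<c/r$. The holomorphic function $F-f$ is the Cauchy integral of $F$ over $|x|=\sqrt{c/r}$. Hence
$$|F-f|\le Ce^{-(m-1)h}\quad\text{for }|x|\le\sqrt c .$$
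It follows that $|f|\le Ce^{-(m-1)h}\le Cn^{-1/2}$ on the circle $|x|=\sqrt c$, and also outside it by the maximum principle. On the remaining annulus in (3), Lemma 4(4) gives $\operatorname{Re}\Phi\ge h-CN^{-1/10}$. Since $mN^{-1/10}\to0$, the same bound holds there for $F$, and so for $f$.

Finally, $\Delta=\sinh g/\sinh mg+O(e^{-(m-1)h})$. Since $h-g\ge\frac12\log(1+\varepsilon)$, the first term dominates when $m_0$ is large. It is of order $e^{-mg}\asymp\psi$. ∎

**Lemma 8.** Let $N'=\lceil N/L+N^{2/3}\rceil$. There are two priors on centred Gaussian laws satisfying (A), with $\rho_{12}=0$ under the first and $\rho_{12}\ge\psi/C$ under the second, whose induced laws for $N'$ samples are at total variation distance at most $1/3$.

*Proof.* Note that $N'/n=(1+O(N^{-1/3}))/c$. With the points of Lemma 7, define
$$s(x)=1+\frac1c-\frac1x-\frac xc,\qquad t_l=\frac{-1}{s(x_l)}=\frac{x_l}{(1-x_l)(1-x_l/c)},\qquad a_l=t_l^2s'(x_l).$$
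Then $x_l\le t_l\le\kappa^2$ and $0<a_l\le\kappa^4$.

The function $f(x)+f(c/x)$ is invariant under $x\mapsto c/x$, so it is rational in $s=s(x)$. Comparing residues and the value at $s(1)=0$ gives
$$f(x)+f(c/x)=\Delta-\sum_l\frac{w_la_l\,s}{1+t_ls}.\tag{3}$$
For a small constant $\eta>0$, define two *settings*:
$$\sigma_0^2=1-r/2,\quad b_{0l}^2=\eta a_l\max(w_l,0);\qquad\sigma_1^2=\sigma_0^2+\eta\Delta,\quad b_{1l}^2=\eta a_l\max(-w_l,0).$$

**The priors.** Draw vectors $v_{el}\in\mathbb R^{n-2}$, for $e\in\{1,2\}$ and $l<m$, with joint density proportional to
$$\det(\Gamma)^{-N'/2}\exp\Bigl(-\frac n2\sum_{e,l}|v_{el}|^2\Bigr),\qquad\Gamma=I+\sum_{e,l}t_lv_{el}v_{el}^\top .$$
Given these vectors, let $W\sim\mathcal N(0,\Gamma^{-1})$. An outcome $y_e$ in setting $i$ is $\sum_lb_{il}v_{el}^\top W$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. Under the first prior, both outcomes use setting 0. Under the second, $y_1$ uses setting 1. Put
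$$X=\bigl((y_1+y_2)/\sqrt2,\ (y_1-y_2)/\sqrt2,\ W\bigr).$$
Then $\rho_{12}=0$ under the first prior. Under the second, $\rho_{12}=(\sigma_1^2-\sigma_0^2)/(\sigma_1^2+\sigma_0^2)\ge\eta\Delta/2$.

**The two mixtures are close.** Let $\mathbf W$ be the $N'\times(n-2)$ matrix of observations of $W$. Its law is the same under both priors. The determinant in the prior cancels the one in the likelihood. So, given $\mathbf W$, the $v_{el}$ are independent, and
$$v_{el}\sim\mathcal N\bigl(0,(nI+t_l\mathbf W^\top\mathbf W)^{-1}\bigr).\tag{4}$$
Given $\mathbf W$, the two vectors of observed outcomes are therefore independent centred Gaussians. In setting $i$ the covariance is $\varphi_i(S)$, where
$$S=\mathbf W\mathbf W^\top/n,\qquad\varphi_i(s)=\sigma_i^2+\sum_l\frac{b_{il}^2\,s}{1+t_ls}.$$
By (3), $(\varphi_1-\varphi_0)(s(x))=\eta\,(f(x)+f(c/x))$.

For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [20]. We have $\Pi\preceq\Gamma^{-1}\preceq I$, where $\Pi$ projects onto the orthogonal complement of the $v_{el}$. Taking $t=N^{1/4}$, with probability $1-o(1)$ every eigenvalue of $S$ has the form
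$$1+1/c-2\chi/\sqrt c,\qquad|\chi|\le1+CN^{-1/4}.$$
Solving $x/\sqrt c+\sqrt c/x=2\chi$ expresses this eigenvalue as $s(x)$ with $(1-CN^{-1/8})\sqrt c\le|x|\le\sqrt c$.

Lemma 7(3) now gives $|\varphi_1-\varphi_0|\le C\eta n^{-1/2}$ at every eigenvalue. Since $\varphi_0\ge1/2$, the conditional Kullback–Leibler divergence is at most $C\eta^2N'/n\le C\eta^2$. By Pinsker's inequality, the total variation distance is at most $C\eta+o(1)$.

**The Gram matrix of the $v_{el}$.** The following statements hold simultaneously with probability $1-o(1)$, by Chebyshev's inequality and $m=O(\log N)$. Write $v=v_{el}$.

- The covariances in (4) are at most $I/n$. So $|v|^2\le2$, and distinct vectors have inner product at most $N^{-1/4}$ in absolute value.
- By (4), $n|v|^2+t_l|\mathbf Wv|^2$ is chi-squared with $n-2$ degrees of freedom. It equals $n(1+O(N^{-1/4}))$.
- Given the vectors, $|\mathbf Wv|^2/(v^\top\Gamma^{-1}v)$ is chi-squared with $N'$ degrees of freedom. It equals $(n/c)(1+O(N^{-1/4}))$.

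Expand $\Gamma v$ and multiply by $v^\top\Gamma^{-1}$. The first statement gives $v^\top\Gamma^{-1}v=|v|^2/(1+t_l|v|^2)+O(mN^{-1/4})$. The other two then give
$$|v|^2+\frac{t_l|v|^2}{c(1+t_l|v|^2)}=1+O(mN^{-1/4}).$$
As a function of $|v|^2$, the left side has derivative at least 1 and equals 1 at $1-x_l/c$. So the Gram matrix is within $CmN^{-1/4}$, in operator norm, of the diagonal matrix with entries $1-x_l/c$.

**Condition (A).** Let $\beta_e$ and $\sigma_{(e)}^2$ be the regression vector and noise variance of $y_e$. Up to an orthogonal map, the quadratic form of the precision matrix of $X$ is
$$(y,z)\mapsto z^\top\Gamma z+\sum_e(y_e-\beta_e^\top z)^2/\sigma_{(e)}^2 .$$
We must show that it lies between $|y|^2+|z|^2$ and $\kappa(|y|^2+|z|^2)$. For small $\eta$, the numbers $\sigma_{(e)}^{-2}$ lie in a fixed compact subset of $(1,\kappa)$. Hence
$$y_e^2-C(\beta_e^\top z)^2\le(y_e-\beta_e^\top z)^2/\sigma_{(e)}^2\le\kappa y_e^2+C(\beta_e^\top z)^2 .$$
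By Cauchy–Schwarz and Lemma 7(1), we can take $\eta$ small enough that
$$C(\beta_e^\top z)^2\le\tfrac12\sum_lx_l(r-x_l)(v_{el}^\top z)^2 .$$
The lower bound on the quadratic form follows from $t_l\ge x_l$.

For the upper bound, it suffices that $\sum_{e,l}(t_l+\frac12(r-x_l))v_{el}v_{el}^\top$ has norm at most $\kappa-1$. By the Gram estimate, this norm is at most
$$\max_l\Bigl(\frac{x_l}{1-x_l}+\frac{r-x_l}2\Bigr)+CmN^{-1/4}\le\kappa-1-\min_l\frac{r-x_l}2+CmN^{-1/4}.$$
Here we used $\kappa-1=r/(1-r)$. The right side is below $\kappa-1$ by Lemma 7(1).

Thus (A) holds with probability $1-o(1)$ under each prior. Conditioning on it changes the total variation distance by $o(1)$. A small enough $\eta$ completes the proof. ∎

**Proof of Theorem 1.** Since $1\le\Theta_{aa}\le\kappa$ and $|\Theta_{12}|\le\kappa$,
$$|\hat\rho_{12}-\rho_{12}|\le C\max_{a,b\le2}|\hat\Theta_{ab}-\Theta_{ab}|.\tag{5}$$
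The same holds with $\tilde\Theta$ in place of $\hat\Theta$. The upper bound follows from Lemmas 5 and 6.

For the lower bound with $c<1$, use the Gaussian laws with covariance $(1-r/2)(I+t(e_1e_2^\top+e_2e_1^\top))$, for $t=0$ and $t=1/(2\sqrt N)$. They belong to the class and have $\rho_{12}=t$. The divergence for $N$ samples is $-\frac N2\log(1-t^2)$, so the total variation distance is at most $1/3$.

For $c>1$, replace each Gaussian law in Lemma 8 by the law of $\sqrt L\,\xi G$. By Lemma 1(3), this law belongs to the class and has the same partial correlations. With probability $1-o(1)$, at most $N'$ of its $N$ samples are nonzero. The sample can therefore be simulated from $N'$ Gaussian observations, up to $o(1)$ in total variation.

In both cases, the error probabilities of any test sum to at least $1/2$. An estimator yields a test by thresholding at half the separation, which proves the lower bound on the mean squared error. ∎

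**Proof of Corollary 1.** For (1), the class equals $\mathcal P(\kappa,K,K/3)$ by Lemma 1(1). For (2), it is contained in $\mathcal P(\kappa,K,1)$ by Lemma 1(2). When $L=1$, the lower bound uses only Gaussian laws, and each of these is a linear recursive SEM with independent Gaussian disturbances. ∎

**Proof of Theorem 2.** A subvector of $X$ satisfies (A). Its whitened version is $OZ$, where $O$ has orthonormal rows, so it inherits all moment conditions with the same $n$. Lemma 5 and (5) thus apply to every member of the family.

(1) By Markov's inequality, one entry of $\hat\Theta$ has error above $\lambda/C$ with probability at most $(CN^{-\eta}\sqrt{\log N})^q$. Choose an even $q>(b+1)/\eta$ and take a union bound. With $R=\lceil(2e)^DN^{b+1}\rceil$, Lemma 6 and Chebyshev's inequality control the additional error of Algorithm 1.

(2) We may assume $\bar c\ge1$. Split the data into $2t+1$ equal parts, where $t$ is a constant. In each part, use the upper bound on the dimension that makes the ratio $c$ equal to $c_1=(2t+2)\bar c$. By Lemma 4(3), the corresponding exponent satisfies $\omega_1\ge1/(C\log c_1)$, where $C$ depends only on $\kappa$.

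By Chebyshev's inequality, the estimate from one part errs by more than $N^{-\omega_1/4}$ with probability $O(N^{-\omega_1/2})$. The median of the parts does so with probability $O(N^{-(t+1)\omega_1/2})$. Choose $t$ with $(t+1)\omega_1/2>b$, and set $\theta=\omega_1/4$. ∎

**Proof of Theorem 3.** Put $\sigma_u^2=u^\top\Sigma u$. By the Paley–Zygmund and Markov inequalities,
$$\Pr\bigl((u^\top X)^2\ge\sigma_u^2/2\bigr)\ge\frac1{4K},\qquad\Pr\bigl((u^\top X)^2\ge4K\sigma_u^2\bigr)\le\frac1{16K}.$$
The sets $\{x:|u^\top x|\ge t\}$ have VC dimension $O(n)$. On the first half of the data, the largest deviation of their frequencies from their probabilities therefore has mean $O(\sqrt{n/N})$ [21, Theorem 8.3.23]. For $N\ge Cn$, the bounded differences inequality makes this deviation at most $1/(20K)$ with probability at least $1-e^{-N/C}$.

Call a positive definite matrix $S$ *admissible* if, for every $u\ne0$, on the first half of the data:

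- the frequency of $(u^\top X)^2\ge u^\top Su/4$ exceeds $1/(8K)$;
- the frequency of $(u^\top X)^2\ge8Ku^\top Su$ is below $1/(8K)$.

On the event above, every $S$ between $\Sigma/2$ and $2\Sigma$ is admissible, and every admissible $S$ satisfies $S/(16K)\preceq\Sigma\preceq16KS$. Take the first admissible matrix in a fixed list of the rational ones, or $I$ if there is none.

Multiply the second half of the data by $T=(16KS)^{-1/2}$. On the same event, the transformed law satisfies (B), and (A) with $\kappa=256K^2$. Let $\Theta'$ be its precision matrix, and let $u,v$ be the unit vectors along $Te_1,Te_2$. Since $\Theta=T\Theta'T$,
$$\rho_{12}=-u^\top\Theta'v\big/\sqrt{(u^\top\Theta'u)(v^\top\Theta'v)} .$$
Apply Lemma 5, conditionally on the first half, with $L=K/3$ and $c\le1/2$. Form the ratio as in section 3 and clip it to $[-1,1]$. The mean squared error is at most $C/N+4e^{-N/C}$, which is $O(1/N)$. ∎
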